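# Lower bounds for disjunctive shattering in the probabilistic set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Saxena, Goyal and Lejeune gave a compact MIP reformulation of the probabilistic set covering problem for distributions with the *disjunctive shattering property*, a generalization of stationarity. We show that, for the two families of correlated distributions in their main test-bed, this property adds little to stationarity. A Star distribution on $m$ rows with $d$ distinct rates needs shatterings of size $\exp(\Omega(d^{1/228}))$. Hence it has a quasi-polynomial shattering if and only if $d$ is polylogarithmic in $m$. A corresponding dichotomy holds for mixtures of any fixed number of product distributions. Circular distributions need size $\exp(\Omega(\sqrt{m\log m}))$, which is tight when their parameters are equal. The main tool is an analogue of Heller's theorem that assumes few facets in place of total unimodularity. Suppose a polytope lies in the convex hull of the 0-1 solutions of one equation, has at most $e^K$ inequalities, and contains an $e^{-K}$ fraction of all 0-1 points. Then the equation has only polynomially many (in $K$) distinct coefficients. All bounds are unconditional and allow arbitrary real coefficients. They concern disjunctions whose terms are described without auxiliary variables.

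**Keywords** Probabilistic programming · Set covering · Disjunctive programming · Knapsack polytope · Lower bounds

**Mathematics Subject Classification** 90C15 · 90C10 · 52B12

## 1 Introduction

We study reformulations of the probabilistic set covering problem

$$\min\{cx \mid \mathbb P(Ax\ge \xi)\ge p,\ x \text{ binary}\}, \tag{PSC}$$

in which $A$ is a 0-1 matrix with $m$ rows and $\xi$ is a random 0-1 vector. We write $F(z)=\mathbb P(\xi\le z)$ and assume throughout that $F$ is positive on $\{0,1\}^m$.

Saxena, Goyal and Lejeune [18] model the probabilistic constraint through the set $\{(z,\eta)\mid z\in\{0,1\}^m,\ \eta\le\ln F(z)\}$. Their general model enumerates 0-1 points, which is practical only if $\xi$ splits into small independent blocks. Enumeration is unnecessary when $F$ is *stationary*, that is, depends only on $\sum_j z_j$.

More generally, they say that $F$ has the *disjunctive shattering property* (DSP) if the cube splits into polynomially many parts, over each of which the convex hull of this set has polynomially many inequalities. The construction of Balas [3] then gives a compact reformulation with no additional integer variables. Their main experiments use the Star and Circular distributions of Beraldi and Ruszczyński [4], on blocks of 5 and 10 rows. If these distributions had the DSP, that reformulation would be compact for blocks of any size.

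We show that in general they do not. Let $\operatorname{ds}(\ln F)$ be the least total number of inequalities in such a splitting. For a Star distribution with $d$ distinct rates we prove

$$\exp\big(\Omega(d^{1/228})\big)\ \le\ \operatorname{ds}(\ln F)\ \le\ (4m+1)(m+1)^d .$$

Thus a Star distribution can have the DSP only if its rows fall into polylogarithmically many exchangeable classes. The bounds extend to a class of models with a fixed number of latent factors. The exponent $1/228$ is not optimized, but it cannot be raised above $1/2$. For Circular distributions we prove $\ln\operatorname{ds}(\ln F)=\Omega(\sqrt{m\log m})$, and we give a matching construction when all parameters are equal.

The first result rests on a theorem about knapsack polytopes (Theorem 3.1). The closest earlier statement is that of Heller [14]: a totally unimodular matrix of rank $r$ has $O(r^2)$ distinct columns. This limits shatterings whose parts are cut out of the cube by totally unimodular equations. Bader et al. [2] study related reformulations, including those of knapsack polytopes. The parts of a shattering, however, may be arbitrary subsets of the cube, and Theorem 3.1 assumes nothing about their inequalities except their number.

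Exponential lower bounds for knapsack polytopes are known for linear extended formulations [1,17] and for mixed integer formulations with few integer variables [6]. Our setting differs in two ways. First, our bounds apply to polytopes that do have compact extended formulations, such as a knapsack polytope with weights $1,\dots,m$, so they cannot follow from extension complexity. Second, we bound disjunctions rather than single descriptions. The distinction matters: knapsack polytopes can be approximated to any fixed accuracy by compact disjunctions [5], but not always by compact systems in the original space [7]. We know of no published lower bound for the DSP.

Section 2 reduces the question to a single polytope, and Sect. 3 proves the theorem on knapsack polytopes. Sections 4 and 5 treat Star and Circular distributions. Section 6 discusses what remains open.

## 2 Disjunctive shattering

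For $f:\{0,1\}^m\to\mathbb R$ and nonempty $X\subseteq\{0,1\}^m$, let

$$H_f(X)=\operatorname{conv}\{(z,\eta)\mid z\in X,\ \eta\le f(z)\}.$$

This set is a polyhedron. The *density* of $X$ is $|X|/2^m$.

**Definition 2.1** A *shattering* of $f$ is a partition of $\{0,1\}^m$ together with, for each part $X$, a system of linear inequalities in $(z,\eta)$ whose solution set is $H_f(X)$. Its *size* is the total number of inequalities, an equation counting as two. We denote the least size by $\operatorname{ds}(f)$.

A family of distributions has the DSP [18, Definition 4.2] exactly when $\operatorname{ds}(\ln F)$ is polynomial in $m$. Complementing a variable leaves $\operatorname{ds}$ unchanged. Fixing a variable at 0 or 1 replaces each $H_f(X)$ by a face, so it does not increase $\operatorname{ds}$.

As in lower bounds for depth-three circuits [15], we begin by isolating one large term of the disjunction.

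**Lemma 2.2** *If $\operatorname{ds}(f)\le N$, then there is a set $S$ of density at least $1/N$ such that $f$ agrees with an affine function on $S$, and $\operatorname{conv}(S)$ is described by at most $N$ inequalities.*

*Proof* Let $z$ belong to the part $X$. Since $z$ is a vertex of the cube, $f(z)$ is the largest $\eta$ with $(z,\eta)\in H_f(X)$. Hence some inequality for $H_f(X)$ that involves $\eta$ is tight at $(z,f(z))$.

By the pigeonhole principle, one such inequality is tight for a set $S$ of at least $2^m/N$ points of its part. The face it defines is $\operatorname{conv}\{(z,f(z))\mid z\in S\}$. On this face $\eta$ is an affine function of $z$. Substituting that function into the system gives a description of $\operatorname{conv}(S)$. □

## 3 Knapsack polytopes

For $w\in\mathbb R^m$ and $b\in\mathbb R$, let

$$\mathrm{KP}(w,b)=\operatorname{conv}\{z\in\{0,1\}^m\mid w\cdot z=b\}.$$

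Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. This function is subadditive, so for every real $\alpha$ the inequality

$$\sum_j\langle\alpha w_j\rangle z_j\ \ge\ \langle\alpha b\rangle \tag{3.1}$$

is valid for $\mathrm{KP}(w,b)$. It is a group inequality in the sense of Gomory and Johnson [10].

For example, take $w=(1,2,3,4)$, $b=5$ and $\alpha=1/2$. Then (3.1) reads $z_1+z_3\ge1$, which cuts off the fractional solution $(0,1,0,3/4)$. Complementing variables produces further inequalities of this kind. We show that, when $w$ has many distinct entries, a polytope with few facets can satisfy all of them only by losing almost all 0-1 points.

**Theorem 3.1** *There is an absolute constant $K_0$ such that the following holds for all integers $K\ge K_0$. Let $P\subseteq\mathrm{KP}(w,b)$ be a polytope described by at most $e^K$ inequalities, and suppose $S=P\cap\{0,1\}^m$ has density at least $e^{-K}$. Then $w$ has fewer than $2K^{228}$ distinct entries.*

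*Proof* Suppose not, and put $n=K^{228}$. Choose $n$ coordinates on which the numbers $|w_j|$ are distinct and nonzero. By averaging, the other coordinates can be fixed without decreasing the density of $S$. So we may assume $m=n$.

The linear forms that are constant on $\mathrm{KP}(w,b)$ form a rational subspace. By perturbing $w$ within this subspace and scaling, we may also assume that $w$ and $b$ are integral, with the $|w_j|$ still distinct and nonzero.

Write $P=\{z\mid Cz\ge r\}$. We use the parameters

$$t=K^6,\qquad \rho=t/n,\qquad \gamma=4K/t,\qquad \varepsilon=K^{-15/4},$$

$$\delta=K^{-25},\qquad \beta=(\delta/t)^2=K^{-62},\qquad \tau=K^{-13},\qquad s=K^{39}.$$

All implied constants are absolute, and $K$ is sufficiently large.

For a vector $c$ and $\theta\ge0$, let $[c]_\theta$ have entries $\operatorname{sign}(c_j)$ where $|c_j|>\theta$, and 0 elsewhere. Let $\mathcal F$ be the set of all $[c]_\theta$ for which $c$ is a linear combination of at most $s$ rows of $C$. Put $\mathcal T=\operatorname{conv}(\mathcal F)$. Truncating the entries of such a vector $c$ to $[-1,1]$ gives $\int_0^1[c]_\theta\,d\theta$, which belongs to $\mathcal T$.

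The plan is to move the origin to a vertex at which the members of $\mathcal T$ have almost equal positive and negative weight. Near that vertex we build a low-dimensional convex set that violates (3.1). We then show that no combination of $s$ rows of $C$ can cut it off.

***Step 1: Choosing the origin.*** For $U\subseteq\{1,\dots,n\}$, let $y^U$ be the random 0-1 vector that vanishes outside $U$ and has independent entries of mean $\rho$ on $U$. Let $y$ be $y^U$ conditioned on $y^U\in S$, and let $\mu=\mathbb Ey$. We claim that, after complementing some variables, $b\ne0$ and there is a set $U$ with

$$\mathbb P(y^U\in S)\ge e^{-2K},\qquad \mu_j\le3\rho,\qquad \mathbb E\,y_jy_l\le3\rho^2\quad(j\ne l), \tag{3.2}$$

$$\rho\,\Big|\sum_{j\in U}h_j\Big|=O(\delta)\qquad(h\in\mathcal T), \tag{3.3}$$

$$\sum_{j\in U}|h_j|\,|\mu_j-\rho|\le3\gamma\rho\sum_{j\in U}|h_j|+O(\delta)\qquad(h\in\mathcal T\cup\{\mathbf 1\}). \tag{3.4}$$

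Once $s$ rows are chosen, $[c]_\theta$ is determined by the signs of the $2n$ linear forms $c_j\pm\theta$ in $s+1$ variables. These forms have at most $(4n+1)^{s+1}$ sign patterns, so $\ln|\mathcal F|\le2sK$.

Let $\mathcal G$ be the set of averages of $1/\beta$ members of $\mathcal F$, with repetition allowed. Given $h\in\mathcal T$, sample these members independently from a distribution with mean $h$, as in Maurey's argument [16]. Each entry of the average has standard deviation at most $\sqrt\beta$. Hence some $g\in\mathcal G$ satisfies $\rho\|h-g\|_1\le t\sqrt\beta=\delta$. Given (3.2), it therefore suffices to prove (3.3) and (3.4) with $\mathcal G$ in place of $\mathcal T$.

Split $\{1,\dots,n\}$ into $J=t^2/\delta$ intervals of equal length. Let $\mathcal H$ consist of these intervals $I$ and of all sets $\{j\in I\mid |g_j|>\theta\}$ with $g\in\mathcal G$ and $\theta\ge0$. Then $\ln|\mathcal H|=O(sK/\beta)$. We consider only sets $U$ whose complement is a union of members of $\mathcal H$, and let $\ell(U)$ be the least number of members needed.

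Call $z\in\{0,1\}^n$ *balanced* if

$$\rho\,\Big|\sum_{j\in U}g_j(1-2z_j)\Big|\le\delta\qquad\text{whenever } g\in\mathcal G \text{ and } \ell(U)\le 2K/\beta .$$

There are at most $\exp(O(sK^2/\beta^2))=\exp(O(K^{165}))$ such conditions. By Hoeffding's inequality, a uniformly random $z$ fails each with probability at most $2\exp(-\beta n/2)=2\exp(-K^{166}/2)$. So the unbalanced points have density less than $e^{-K}/2$.

Let $\varphi(a,U)=\mathbb P(a\oplus y^U\in S)$, where $\oplus$ is addition modulo 2. The average of $\varphi(a,U)$ over $a\in\{0,1\}^n$ is the density of $S$. Hence some balanced point $z^*$ has $\varphi(z^*,\{1,\dots,n\})\ge e^{-K}/2$. Choose $(a,U)$ to maximize

$$\ln\varphi(a,U)-\gamma\rho\,(n-|U|)-\beta\big(\ell(U)+\|a-z^*\|_1\big)+\chi(a)\ln2,$$

where $\chi(a)=1$ if $w\cdot a\ne b$ and $\chi(a)=0$ otherwise. This choice is similar in spirit to the density-restoring restrictions of [11].

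The maximum is at least $-K-\ln2$. Consequently

$$\varphi(a,U)\ge e^{-2K},\qquad |U|\ge n/2,\qquad \ell(U)+\|a-z^*\|_1\le2K/\beta .$$

Complement the variables with $a_j=1$, so that $a=0$. This changes the signs of the corresponding entries of $w$, of the rows of $C$, and of the members of $\mathcal T$. Since $z^*$ was balanced and $\rho K/\beta\le\delta$, we obtain (3.3).

We next bound $\mu$ from below. Let $H\in\mathcal H$ and $\lambda=\rho|H\cap U|\le t/J$. Comparing $(0,U)$ with $(0,U\setminus H)$ gives

$$\mathbb P(y_j=0\ \ \forall j\in H)=(1-\rho)^{|H\cap U|}\,\frac{\varphi(0,U\setminus H)}{\varphi(0,U)}\le e^{-(1-\gamma)\lambda+\beta}.$$

It follows that $\sum_{j\in H}\mu_j\ge(1-\gamma)\lambda-\beta-\lambda^2$. We sum this over the $J$ intervals and use $J\beta=t^2/J=\delta$. For $E=U$, and for every set $E=\{j\in U\mid|g_j|>\theta\}$ with $g\in\mathcal G$, we get

$$\sum_{j\in E}\mu_j\ge(1-\gamma)\rho|E|-2\delta. \tag{3.5}$$

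For the upper bounds, let $Y\subseteq U$. Comparing $(0,U)$ with $(\mathbf 1_Y,U)$ gives

$$\mathbb P(y_j=1\ \ \forall j\in Y)\le\Big(\frac{\rho}{1-\rho}\Big)^{|Y|}\frac{\varphi(\mathbf 1_Y,U)}{\varphi(0,U)}\le\Big(\frac{\rho e^\beta}{1-\rho}\Big)^{|Y|}2^{\chi(0)-\chi(\mathbf 1_Y)} .$$

This completes the proof of (3.2). If $b=0$, then $\chi(0)=0$ while $\chi=1$ at every unit vector. In that case $\mu_j\le0.6\rho$ for all $j$, which contradicts (3.5) for $E=U$. So $b\ne0$.

At most one $j$ has $w_j=b$, and every other $j$ satisfies $\mu_j\le(1+\gamma)\rho$. Together with (3.5), this gives

$$\sum_{j\in E}|\mu_j-\rho|=\sum_{j\in E}(\rho-\mu_j)+2\sum_{j\in E}(\mu_j-\rho)^+\le3\gamma\rho|E|+O(\delta).$$

Taking $E=U$ proves (3.4) for $\mathbf 1$, and integrating over $\theta\in[0,1]$ proves it for $\mathcal G$. This establishes the claim.

From now on the variables outside $U$ are fixed at zero, and all vectors and norms are restricted to $U$.

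***Step 2: A short substitute for the mean.*** Let $G=\{j\in U\mid\mu_j\ge\rho/2\}$ and $h\in\mathcal T$. By (3.3), $\rho\sum_Uh_j^+\ge\rho\|h\|_1/2-O(\delta)$. By (3.4), $\rho\sum_{U\setminus G}|h_j|\le6\gamma\rho\|h\|_1+O(\delta)$. Hence

$$\rho\sum_{j\in G}h_j^+\ \ge\ \tfrac13\rho\|h\|_1-O(\delta)\qquad(h\in\mathcal T). \tag{3.6}$$

Put $x^0=\mathbf 1_G/(16n)$. Using (3.3), (3.4) and (3.6), and recalling that $\gamma\rho=4K/n$, we find

$$h\cdot(\mu-x^0)\le4\gamma\rho\|h\|_1+O(\delta)\le\frac{48K}{n}\sum_{j\in G}h_j^++O(\delta).$$

The first term on the right is the maximum of $h\cdot v$ over the vectors $v$ supported on $G$ with $0\le v_j\le48K/n$. Since $\mathcal T$ is convex and compact, the minimax theorem yields a single such $v$ with

$$h\cdot(v+x^0)\ \ge\ h\cdot\mu-O(\delta)\qquad\text{for all }h\in\mathcal T. \tag{3.7}$$

***Step 3: A covariance inequality.*** Let $\Sigma$ be the covariance matrix of $y$, and let $M$ be $\Sigma$ with its diagonal set to zero. By (3.2), $|M_{jl}|\le9\rho^2$. Also $\Sigma_{jj}\ge\rho/3$ for $j\in G$. We claim that

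$$\varepsilon\|\Sigma h\|_1\le\tfrac12\,\mathbb E|h\cdot y-c_0|+\delta\qquad\text{whenever }\|h\|_\infty\le1,\ |c_0|\le n. \tag{3.8}$$

Choose $\zeta\in\{\pm\varepsilon\}^U$ such that

$$\varepsilon\|\Sigma h\|_1=\zeta\cdot\Sigma h=\mathbb E\big[(h\cdot y-c_0)\ \zeta\cdot(y-\mu)\big].$$

By (3.4) for $\mathbf 1$, we have $|\zeta\cdot(\mu-\rho\mathbf 1)|=O(\varepsilon K)\le1/4$. The variance of $\zeta\cdot y^U$ is at most $t\varepsilon^2=K^{-3/2}$. By Bernstein's inequality, $|\zeta\cdot(y^U-\rho\mathbf 1)|$ exceeds $1/4$ with probability $\exp(-\Omega(K^{3/2}))$. Conditioning on $y^U\in S$ multiplies this by at most $e^{2K}$.

Thus $|\zeta\cdot(y-\mu)|\le1/2$ outside an event of probability $\exp(-\Omega(K^{3/2}))$. On that event the integrand is at most $2n^2$. This proves (3.8).

***Step 4: Leaving the knapsack polytope.*** We construct a vector $u$ supported on $G$, with $0\le u_j\le\rho/2$, such that

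$$u+x\notin P\qquad\text{whenever }x\ge0,\ \|x\|_1\le1/8, \tag{3.9}$$

$$|h\cdot(u-v)|\le\varepsilon\|\Sigma h\|_1+\delta\qquad\text{whenever }\|h\|_\infty\le1. \tag{3.10}$$

Let $D=\lceil K^{9/8}\rceil$ and let $\Phi(x)=\sum_{|k|<D}(1-|k|/D)e^{2\pi ikx}$ be the Fejér kernel. It satisfies $0\le\Phi(x)\le\min\{D,\,1/(4D\langle x\rangle^2)\}$, so $\int_0^1\langle x\rangle\Phi(x)\,dx=O(D^{-1}\ln D)$.

Draw $\alpha$ uniformly from $[0,1]$. For $j\in G$ put

$$u_j=v_j\Phi(\alpha w_j),\qquad \zeta_j=(u_j-v_j)/\Sigma_{jj},$$

and let both vectors vanish elsewhere. Then $u_j\le48KD/n\le\rho/2$ and $\|\zeta\|_\infty\le144KD/t\le\varepsilon$. Moreover $u-v=\Sigma\zeta-M\zeta$.

Each entry of $M\zeta$ has the form $\sum_j a_j(\Phi(\alpha w_j)-1)$, where the $a_j$ do not depend on $\alpha$ and $|a_j|=O(Kt/n^2)$. Because the $w_j$ are distinct integers, the functions $\alpha\mapsto e^{2\pi ik\alpha w_j}$ are orthonormal for each fixed $k\ne0$. So the entry has $L_2$ norm at most $2D\sqrt n\max_j|a_j|$. Therefore

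$$\mathbb E_\alpha\|M\zeta\|_1=O(KDt/\sqrt n)=o(\delta).$$

Since the $w_j$ and $b$ are nonzero integers, we also have

$$\mathbb E_\alpha\sum_j\langle\alpha w_j\rangle u_j=O(KD^{-1}\ln D)=o(1),\qquad \mathbb P_\alpha\big(\langle\alpha b\rangle\ge\tfrac14\big)=\tfrac12 .$$

By Markov's inequality we can fix $\alpha$ with $\|M\zeta\|_1\le\delta$, $\sum_j\langle\alpha w_j\rangle u_j\le1/8$ and $\langle\alpha b\rangle\ge1/4$. The first property gives (3.10). The other two give (3.9), since the left side of (3.1) at $u+x$ is at most $1/8+1/16$.

***Step 5: No short combination separates.*** Let $B$ be the $G\times U$ matrix with entries $M_{jl}/\Sigma_{jj}$. Its entries are at most $27\rho$ in absolute value, so its Frobenius norm is at most $27t$. Let $\Pi$ be the orthogonal projection onto the span of its right singular vectors with singular value at least $\tau$. Let $W\subseteq\mathbb R^G$ be the range of $B\Pi$. Then $\dim W\le(27t/\tau)^2<s$, and $B(I-\Pi)$ has operator norm at most $\tau$.

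By (3.9), the compact convex set

$$Q=\Big\{u+x^0+\frac{\psi}{16n}\ \Big|\ \psi\in W,\ \|\psi\|_\infty\le1\Big\}$$

is disjoint from $P$. Its points are supported on $G$ and have entries in $[0,\rho]$. By Helly's theorem, some set of at most $s$ inequalities of $P$ has no common solution in $Q$. By the minimax theorem, a convex combination $c\cdot z\ge c_0$ of them is violated by every point of $Q$.

Since the points of $Q$ are nonnegative, the largest of the numbers $c_0$ and $-c_j$ $(j\in G)$ is positive. Scale so that it equals 1. Let $h\in\mathcal T$ be the truncation of $c$ to $[-1,1]$. On $G$ we have $h_j\le c_j$, so

$$h\cdot x<c_0\qquad\text{for all }x\in Q. \tag{3.11}$$

In particular $-\rho\|h\|_1<c_0\le1$, so (3.8) applies.

Let $H=\{j\in U\mid|c_j|>1\}$. The vector $-[c]_1\in\mathcal F$ has no positive entry on $G$, so (3.6) gives $\rho|H|=O(\delta)$. Put $\sigma=h\cdot y-c_0$. Since $y\in P$, we have $\sigma\ge0$ whenever $y$ vanishes on $H$. By (3.2), the negative part of $\sigma$ satisfies

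$$\mathbb E\sigma^-\le\sum_{j\in H}\mathbb E\big[y_j(1+\|y\|_1)\big]\le|H|(6\rho+3\rho^2n)=O(\delta t). \tag{3.12}$$

We now derive incompatible bounds on the restriction $h_G$ of $h$ to $G$. First, $\rho\|h\|_1\ge1/24$, as the following three cases show.

- If $c_0\le-1/2$, then $\rho\|h\|_1>-c_0\ge1/2$.
- If $c_0=1$, then $3\rho\|h\|_1\ge h\cdot\mu=1+\mathbb E\sigma\ge1/2$.
- Otherwise $c_0>-1/2$ and $c_j=-1$ for some $j\in G$. Conditioned on $y_j=1$, every other entry of $y$ has mean at most $6\rho$. So $y$ vanishes on $H$ with conditional probability at least $1/2$, and then $\sum_{l\ne j}h_ly_l\ge1+c_0\ge1/2$. Hence $6\rho\|h\|_1\ge1/4$.

By (3.6), $\rho\|h_G\|_1\ge1/100$. The Cauchy–Schwarz inequality gives

$$\|h_G\|_2^2\ge n/(100t)^2=10^{-4}K^{-12}n. \tag{3.13}$$

In the other direction, (3.10), (3.8), (3.7) and (3.12) give

$$h\cdot(u+x^0)-c_0\ \ge\ \mathbb E\sigma-\tfrac12\mathbb E|\sigma|-O(\delta)\ \ge\ \tfrac12\mathbb E|\sigma|-O(\delta t).$$

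Comparing this with (3.11), we conclude that

$$\mathbb E|\sigma|=O(\delta t),\qquad |h_G\cdot\psi|\le O(\delta tn)\,\|\psi\|_\infty\quad\text{for all }\psi\in W.$$

The $j$th entry of $h_G+Bh$ is $(\Sigma h)_j/\Sigma_{jj}$. So (3.8) yields $\|h_G+Bh\|_1=O(\delta n/\varepsilon)$. The vector $B\Pi h$ lies in $W$, and $\|B\Pi h\|_\infty\le27\rho\sqrt n\,\|h\|_2\le27t$. Therefore

$$\begin{aligned}\|h_G\|_2^2&=h_G\cdot(h_G+Bh)-h_G\cdot B\Pi h-h_G\cdot B(I-\Pi)h\\&\le O(\delta n/\varepsilon)+O(\delta t^2n)+\tau n\ =\ O(K^{-13}n).\end{aligned}$$

This contradicts (3.13) for large $K$. □

The theorem does not require $P$ to be integral. It therefore applies to every representation of a knapsack polytope as the convex hull of a union.

**Corollary 3.2** *Let $b$ be a most frequent value of $\sum_{j=1}^m jz_j$ on $\{0,1\}^m$. Suppose that*

$$\operatorname{conv}\Big\{z\in\{0,1\}^m\ \Big|\ \sum_j jz_j\le b\Big\}=\operatorname{conv}\bigcup_iP_i,$$

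*where the polytopes $P_i\subseteq\mathbb R^m$ have $N$ inequalities in total. Then $N\ge\exp(\Omega(m^{1/228}))$.*

*Proof* Let $w=(1,\dots,m)$ with $m\ge2$. The equation $w\cdot z=b$ has at least $2^m/m^2$ binary solutions. Each is a vertex of the hull and so lies in some $P_i$. Hence one $P_i$ contains at least $2^m/(Nm^2)$ of them. Apply Theorem 3.1 to $P_i\cap\{w\cdot z\ge b\}\subseteq\mathrm{KP}(w,b)$ with $K=O(\ln(Nm))$. □

## 4 Star distributions

We treat Star distributions as members of a larger class. Write $\bar z=\mathbf 1-z$.

**Definition 4.1** $F$ is a *$q$-factor distribution* with *loadings* $w_1,\dots,w_m\in\mathbb R^q$ if

$$\ln F(z)=a\cdot\bar z+g\Big(\sum_j\bar z_jw_j\Big)\qquad\text{for all binary }z\ne\mathbf 1,$$

where $a\in\mathbb R^m$ and $g$ is strictly convex on a convex set containing these sums.

In a *Star distribution*, $Y_0,\dots,Y_m$ are independent Poisson variables with positive means $\lambda_0,\dots,\lambda_m$, and $\xi_j=1$ exactly when $Y_0+Y_j\ge2$. We call $\lambda_1,\dots,\lambda_m$ the *rates*. For $z\ne\mathbf 1$, the event $\xi\le z$ forces $Y_0\in\{0,1\}$, and so

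$$\ln F(z)=-\lambda_0-\sum_j\lambda_j\bar z_j+\ln\Big(\lambda_0+\prod_j(1+\lambda_j)^{\bar z_j}\Big).$$

This is a 1-factor distribution with loadings $w_j=\ln(1+\lambda_j)$.

For further examples, let $\Theta$ be a random vector in $\mathbb R^q$ that is not confined to an affine hyperplane. Suppose the $\xi_j$ are independent given $\Theta$, with $\mathbb P(\xi_j=0\mid\Theta)=\exp(a_j+w_j\cdot\Theta)$. Then Definition 4.1 holds with $g(x)=\ln\mathbb E\,e^{x\cdot\Theta}$. Letting $\Theta$ range over the origin and the unit vectors gives every mixture, with positive weights, of $q+1$ product distributions with positive distribution functions.

**Theorem 4.2** *For every $q$ there is $c_q>0$ such that every $q$-factor distribution on $m$ rows with exactly $d$ distinct loadings satisfies*

$$\exp\big(c_q\,d^{1/228}\big)\ \le\ \operatorname{ds}(\ln F)\ \le\ (4m+1)(m+1)^d .$$

*Proof* For the upper bound, group the rows by their loadings and fix the number of ones in each group. This gives at most $(m+1)^d$ parts, one of which is $\{\mathbf 1\}$. On each part $\ln F$ is affine. The hull over a part is described by $d$ equations, $2m$ bounds and one inequality for $\eta$.

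For the lower bound, let $N=\operatorname{ds}(\ln F)\ge2$ and $k=q+2$. We may assume $d>k$. Fix $z_1=0$, which removes the exceptional point $\mathbf 1$, and apply Lemma 2.2. We obtain a set $S$ of density at least $1/N$, with $\operatorname{conv}(S)$ described by at most $N$ inequalities, on which $g(\sum_j\bar z_jw_j)$ equals an affine function $\ell(z)$. The affine map

$$L(z)=\Big(\sum_j\bar z_jw_j,\ \ell(z)\Big)\in\mathbb R^{q+1}$$

sends $S$ into the graph of $g$. By strict convexity, every point of $L(S)$ is a vertex of $\operatorname{conv}L(S)$.

We now find a large subset of $S$ on which $L$ is constant, by an argument of the kind used in [9]. Split the free coordinates into $k$ groups, each containing at least $\lfloor(d-1)/k\rfloor$ distinct loadings. Draw $z^0$ and $z^1$ independently and uniformly. Form the $2^k$ points that agree on each group with $z^0$ or with $z^1$. Applying the Cauchy–Schwarz inequality once for each group shows that all these points lie in $S$ with probability at least $N^{-2^k}$.

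Suppose they do. Their images are $L(z^0)+\sum_i\epsilon_iv_i$ for $\epsilon\in\{0,1\}^k$, where $v_i$ is the change in $L$ caused by switching group $i$. Since $k>q+1$, there is $\kappa\ne0$ with $\sum_i\kappa_iv_i=0$. Take $\epsilon_i=1$ exactly when $\kappa_i<0$, and let $x\in L(S)$ be the corresponding image.

For small $\theta>0$, the vector $\epsilon+\theta\kappa$ lies in $[0,1]^k$, has the same image $x$, and has a fractional entry $i$. Thus $x$ can be moved in both directions $\pm v_i$ within $\operatorname{conv}L(S)$. As $x$ is a vertex, $v_i=0$.

By averaging, there are a group $i$ and a point $z^0\in S$ such that

$$S'=\{z\in S\mid z=z^0\text{ outside group }i,\ L(z)=L(z^0)\}$$

has density at least $N^{-2^k}/k$ in the cube of group $i$. Since $L(z^0)$ is a vertex, $\operatorname{conv}(S')$ is a face of $\operatorname{conv}(S)$. It is therefore described by at most $N+1$ inequalities in the variables of group $i$.

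Choose a linear functional on $\mathbb R^q$ that separates the distinct loadings. It gives an equation that holds on $S'$ and has at least $\lfloor(d-1)/k\rfloor$ distinct coefficients. Theorem 3.1 applies with $K=O_q(\ln N)$ and yields $\lfloor(d-1)/k\rfloor<2K^{228}$. □

**Corollary 4.3** *Fix $q$. A family of $q$-factor distributions has shatterings of size $\exp((\log m)^{O(1)})$ if and only if its members have $(\log m)^{O(1)}$ distinct loadings. In particular, Star distributions with pairwise distinct rates do not have the DSP, however the rates are chosen.*

Distinct rates can nevertheless allow much better shatterings than enumeration.

**Proposition 4.4** *Let $m=r^2$ and $\kappa>1$. A Star distribution with rates $\lambda_j=\kappa^j-1$ satisfies $\operatorname{ds}(\ln F)\le\exp(O(\sqrt m\log m))$.*

*Proof* Place the variable with index $j=r(i-1)+l$ in position $(i,l)$ of an $r\times r$ array. Partition the cube according to all row and column sums, which gives at most $(r+1)^{2r}$ parts. These sums determine $\sum_jj\bar z_j$, so $\ln F$ is affine on each part. The row and column equations are totally unimodular, so each hull needs at most $2m+4r+1$ inequalities. □

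The example has three consequences.

First, the exponent in Theorem 4.2 cannot exceed $1/2$. Taking the largest part shows that the exponent in Theorem 3.1 cannot be less than 2.

Second, we can use the construction on $\Theta((\log m/\log\log m)^2)$ rows and give all other rows a common rate. The resulting distributions have the DSP. So the DSP does permit a polylogarithmic number of distinct rates.

Third, for these rates the hull $H_{\ln F}(\{0,1\}^m)$ has an extended formulation of size $O(m^3)$, namely the flow formulation of the dynamic program over the partial sums of $\sum_jj\bar z_j$. The DSP is thus strictly more demanding than the existence of a compact extended formulation.

## 5 Circular distributions

In a *Circular distribution*, $Y_1,\dots,Y_m$ are independent 0-1 variables with means $\alpha_j\in(0,1)$, and $\xi_j=\max\{Y_j,Y_{j+1}\}$, with indices taken modulo $m$. The event $\xi\le z$ forces $Y_j=0$ unless $z_{j-1}=z_j=1$. Hence

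$$\ln F(z)=\sum_j\beta_j(z_{j-1}z_j-1),\qquad\beta_j=-\ln(1-\alpha_j)>0 .$$

For the lower bound we need the following consequence of an inequality of Halász [13]; see also [8]. We include its short proof.

**Lemma 5.1** *Let $X\subseteq\{0,1\}^n$ have density greater than $k^{-r/2}$, where $k$ and $r$ are positive integers. Let $V$ be the space of vectors $v$ such that $v\cdot x$ is constant on $X$. Then deleting at most $kr$ suitable coordinates projects $V$ onto a space of dimension less than $r$.*

*Proof* The space $V$ is the row space of an integer matrix, with columns $b_1,\dots,b_n$. If the conclusion fails, we can greedily choose disjoint sets $I_1,\dots,I_k$, each indexing $r$ linearly independent columns.

Let $\omega$ be uniform on the unit cube of the appropriate dimension. For each $i$, the numbers $\omega\cdot b_j$ with $j\in I_i$ are independent and uniform modulo 1. By Fourier inversion and Hölder's inequality, the density of $X$ is at most

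$$\mathbb E\prod_{j=1}^n|\cos(\pi\omega\cdot b_j)|\le\prod_{i=1}^k\Big(\mathbb E\prod_{j\in I_i}|\cos(\pi\omega\cdot b_j)|^k\Big)^{1/k}=\Big(\int_0^1|\cos\pi x|^k\,dx\Big)^r\le k^{-r/2}.$$

This contradicts the hypothesis. □

For the upper bound we need the hull of the 0-1 sequences with a given number of *changes*, that is, of indices $j$ with $z_{j-1}\ne z_j$. Related polyhedra were studied by Gröflin and Liebling [12].

**Lemma 5.2** *Fix $z_0,z_s\in\{0,1\}$ and an integer $\nu\equiv z_0+z_s\pmod 2$. The convex hull of the 0-1 sequences $(z_0,\dots,z_s)$ with these ends and exactly $\nu$ changes consists of the points of $[0,1]^{s+1}$ with these ends that satisfy*

$$\sum_{j=1}^s|z_j-z_{j-1}|\ \le\ \nu\ \le\ \sum_{j=1}^s\big(1-|z_j+z_{j-1}-1|\big). \tag{5.1}$$

*In particular, it is described by $O(2^s)$ inequalities.*

*Proof* Condition (5.1) defines a convex set, and at a 0-1 point both sums count the changes. So the hull is contained in this set.

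Conversely, let $z$ satisfy the conditions. Two 0-1 variables with means $z_{j-1}$ and $z_j$ can be coupled to differ with any probability between $|z_j-z_{j-1}|$ and $1-|z_j+z_{j-1}-1|$. Joining such couplings into a Markov chain gives a random sequence with mean $z$ and with $\nu$ changes in expectation. Among all distributions with these two properties, choose one that minimizes the variance of the number of changes.

If this variance is positive, the support contains sequences with $\nu_1<\nu<\nu_2$ changes. By parity, $\nu_2-\nu_1\ge4$. At some position the second sequence has made exactly two more changes than the first, so the two sequences agree there. Exchanging their tails at that position preserves their sum and gives sequences with $\nu_1+2$ and $\nu_2-2$ changes. Moving a little probability to this new pair lowers the variance, a contradiction. □

**Theorem 5.3** *Every Circular distribution satisfies $\ln\operatorname{ds}(\ln F)=\Omega(\sqrt{m\log m})$. If $\alpha_1=\dots=\alpha_m$, then $\ln\operatorname{ds}(\ln F)=\Theta(\sqrt{m\log m})$. The implied constants are absolute.*

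*Proof* Let $N=\operatorname{ds}(\ln F)$ and $n=\lfloor m/3\rfloor$. Suppose that $n$ is large and $\ln(2N)\le\frac1{10}\sqrt{n\ln n}$.

Put $x_i=z_{3i-2}$ and $y_i=z_{3i-1}$ for $i\le n$, and fix all other variables at 0. Up to a constant, $\ln F$ becomes $\sum_i\beta_{3i-1}x_iy_i$. Lemma 2.2 gives a set $S$ of density at least $1/N$ on which this sum equals an affine function $a\cdot x+a'\cdot y+a_0$. It also gives a description

$$\operatorname{conv}(S)=\{(x,y)\mid Cx+C'y\ge b\}$$

with at most $N$ rows.

Call $y\in\{0,1\}^n$ *good* if $S_y=\{x\mid(x,y)\in S\}$ has density at least $1/(2N)$. At least $2^n/(2N)$ vectors are good.

For good $y$, let $V_y$ be the space of linear forms constant on $S_y$. Fixing $y$ defines a face of $\operatorname{conv}(S)$, so $\operatorname{conv}(S_y)=\{x\mid Cx\ge b-C'y\}$. The affine hull of a polyhedron is defined by its implicit equalities, and therefore $V_y$ is spanned by rows of $C$. Moreover, $V_y$ contains the vector $w(y)$ with entries $\beta_{3i-1}y_i-a_i$.

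Apply Lemma 5.1 with $r=\lfloor\sqrt{n/\ln n}\rfloor$ and $k=\lfloor n/(10r)\rfloor$. We have $k\ge\sqrt n$, so $k^{-r/2}\le n^{-r/4}<1/(2N)$. Hence there is a set $T$ of at most $n/10$ coordinates such that, outside $T$, the vector $w(y)$ lies in the span of fewer than $r$ rows of $C$.

We now count the good vectors.

- There are at most $2^{0.47n}$ choices of $T$, and at most $2^{0.1n}$ choices of $y$ on $T$.
- There are at most $(2N)^r\le e^{n/10}\le2^{0.15n}$ choices of the rows.
- A vector in their span is determined by at most $r$ suitable coordinates. Each entry of $w(y)$ has two possible values and determines the corresponding entry of $y$. This leaves at most $2^r$ choices of $y$ outside $T$.

So at most $2^{0.72n+r}<2^n/(2N)$ vectors are good. This contradiction proves the lower bound.

Now let the parameters be equal. Cut the cycle into $\lceil m/s\rceil$ paths of at most $s$ edges each. Partition the cube according to the values of $z$ at the ends of the paths and the number of changes on each path. There are at most $(2s+2)^{\lceil m/s\rceil}$ parts. On 0-1 points,

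$$\sum_jz_{j-1}z_j=\sum_jz_j-\tfrac12\sum_j|z_j-z_{j-1}|,$$

so $\ln F$ is affine on each part. The hull of a part is a product of the polytopes of Lemma 5.2, so it needs $O(m2^s)$ inequalities. The total size is $\exp(O(s+(m/s)\log s+\log m))$. Taking $s=\lceil\sqrt{m\ln m}\,\rceil$ completes the proof. □

Here too the obstruction lies in the form of the disjunction. The hull $H_{\ln F}(\{0,1\}^m)$ is the projection of the linear-size system

$$\eta\le\sum_j\beta_j(u_j-1),\qquad u_j\le z_{j-1},\qquad u_j\le z_j,\qquad 0\le z\le \mathbf 1,$$

as one sees by rounding all entries of $z$ at a common random threshold.

## 6 Concluding remarks

For Star distributions, and for $q$-factor distributions with $q$ fixed, a quasi-polynomial shattering exists only when counting the ones in each class of equal loadings already provides one. For Circular distributions none exists, and for equal parameters we have determined the optimal size up to a constant factor in the exponent.

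The results are asymptotic and say nothing about blocks of 5 or 10 rows. They also do not cover the extension mentioned in [18], in which a part may have exponentially many inequalities that can be separated efficiently.

The best exponent in Theorem 3.1 remains open. It lies between 2 and 228. A value of 2 would mean that, as far as distinct coefficients are concerned, polytopes with few facets can do essentially no better than the totally unimodular systems of Heller's theorem.
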